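# The Transient Time of Distributed Stochastic Gradient Descent at a Prescribed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents with spectral gap $1-\rho$ minimizes an average of smooth, strongly convex costs by distributed stochastic gradient descent (DSGD). The method is known to come within a constant factor of centralized SGD after order $n/(1-\rho)^2$ iterations. We ask how long it takes to come within a factor $1+\varepsilon$. The answer depends on a term of order $k^{-3/2}$ in the error bound of Pu, Olshevsky and Paschalidis. Against the worst-case error of SGD, this term can be deleted. The transient time is then of order $n/(\varepsilon(1-\rho)^2)$, and we determine its constant within a factor $9/8$, and exactly for costs with continuous Hessians. Against the error of SGD on the same problem, the term is real, and we find its sharp order for every modulus of continuity of the Hessians. In particular, the transient time is of order $n/(\varepsilon^2(1-\rho)^2)$ when the gradients are only Lipschitz. The term can have either sign, so DSGD can remain strictly more accurate than SGD forever.

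## I. Introduction

Let $n$ agents, linked by a communication network, solve
$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is private to agent $i$. The minimizer is denoted by $x_*$. Agent $i$ observes stochastic gradients $g_i(x,\xi_i)=\nabla f_i(x)+e_i(x,\xi_i)$.

**Assumption 1.** The samples $\xi_i(k)$ are independent over $i$ and $k$, and identically distributed over $k$. There are $\sigma>0$ and $M\ge0$ such that, for every $x$,
$$\mathbb E\,e_i(x,\xi_i)=0,\qquad \mathbb E\|e_i(x,\xi_i)\|^2\le\sigma^2+M\|\nabla f_i(x)\|^2 .$$

Let $x_i(k)$ be the iterates of DSGD and $z(k)$ those of centralized SGD, both with stepsize $\theta/(\mu k)$. Their errors are
$$E_D(k):=\frac1n\sum_{i=1}^n\mathbb E\|x_i(k)-x_*\|^2,\qquad E_C(k):=\mathbb E\|z(k)-x_*\|^2 .$$
Pu, Olshevsky and Paschalidis [1, Theorem 1] proved that
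$$E_D(k)\le\frac{\theta^2\bar M}{(2\theta-1)n\mu^2k}+\mathcal O\!\left(\frac{1}{\sqrt n(1-\rho)k^{3/2}}\right)+\mathcal O\!\left(\frac1{(1-\rho)^2k^2}\right),\tag{2}$$
where $\bar M=\sigma^2+2M\zeta^2$ and $\zeta^2$ is the mean of $\|\nabla f_i(x_*)\|^2$. They deduced a transient time of order $n/(1-\rho)^2$, and showed by a quadratic example that the last term is needed.

Their example says nothing about the middle term. Yet once the transient has ended, it is the larger of the two network terms. To make both smaller than $\varepsilon$ times the leading term, the middle term requires order $n/(\varepsilon^2(1-\rho)^2)$ iterations and the last only $n/(\varepsilon(1-\rho)^2)$. Which is the true cost?

Two benchmarks appear in [1]. Its theorems compare DSGD with a bound for SGD, whereas its experiments compare DSGD with SGD run on the same problem. We show that the two benchmarks give different answers.

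### A. Related Works

Asymptotic agreement between distributed and centralized stochastic approximation was established in [2] through a central limit theorem, and in [3] for costs with a common minimizer. The work in [4] obtained a network-independent leading term under delays and message losses.

The analysis in [5] gives a network term that is linear in $L/\mu$, and [6] refines its noise part using the whole spectrum of the mixing matrix. These bounds use tuned stepsizes and hide constants and logarithms in the leading term, so they do not resolve a factor $1+\varepsilon$. The transient time has also been shortened under similarity of the local costs [7] and by modifying the algorithm [8], [9]. All of these results concern a constant factor.

The closest work on higher-order terms is [10]. It expands the stationary bias and variance of DSGD for a constant stepsize and four times differentiable costs. The matrix $\mathbf Q$ in Theorem 2 is the diminishing-stepsize counterpart of the first-order bias found there.

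A jump in the Hessian is known to enlarge the bias of stochastic iterations. This was used for lower bounds on local SGD in [11], and [12] found a bias of the order of the square root of the stepsize for nonsmooth stochastic approximation. Our second hard problem makes this bias interact with the bias caused by the network. We are not aware of earlier work that determines the dependence of the transient time on $\varepsilon$, or its worst-case constant.

### B. Main Contribution

Put $\kappa=L/\mu$, $\sigma_*^2=\sigma^2+M\zeta^2\le\bar M$, and
$$E_*(k):=\frac{\theta^2\sigma_*^2}{(2\theta-1)n\mu^2k}.$$
We will see that $E_*$ is the worst-case error of SGD up to $\mathcal O(k^{-2})$. For $0<\varepsilon\le1$, let $K_*(\varepsilon)$ be the first time from which $E_D\le(1+\varepsilon)E_*$ always holds. Define $K_C(\varepsilon)$ in the same way with $E_C$ in place of $E_*$. Let
$$T:=\frac{(2\theta-1)\zeta^2}{\sigma_*^2}\,\frac{n}{\varepsilon(1-\rho)^2},\qquad \kappa_\theta:=\frac{\theta\kappa-1}{\theta-1},$$
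$$A_-:=\frac{(\kappa_\theta+1)^2}{4\kappa_\theta},\qquad A_+:=\frac{\kappa_\theta+3}{4}.$$
We have $A_-\le A_+\le\frac98A_-$, the second inequality being equivalent to $(\kappa_\theta-3)^2\ge0$.

First, we remove the middle term from (2) without assuming more smoothness (Theorem 1). As $\rho\to1$, the worst-case value of $K_*(\varepsilon)$ lies between $(A_--o(1))T$ and $(A_++o(1))T$. For Hessians with a given modulus of continuity it equals $(A_-+o(1))T$. Even for $\varepsilon=1$, this turns the order estimate of [1] into an asymptotic formula, which grows linearly with the condition number.

Second, we compare DSGD with SGD on the same problem. If the Hessians have modulus of continuity $\omega$ at $x_*$, the sharp size of the middle term is
$$G_k:=\frac{1}{\sqrt n(1-\rho)k^{3/2}}\;\omega\!\left(\frac1{\sqrt{nk}}\right)$$
(Theorems 2 and 4). The resulting worst-case orders are as follows.

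| Regularity of the costs | $K_*(\varepsilon)$ | $K_C(\varepsilon)$ |
|---|---|---|
| Lipschitz gradients | $\frac{n}{\varepsilon(1-\rho)^2}$ | $\frac{n}{\varepsilon^2(1-\rho)^2}$ |
| $\beta$-Hölder Hessians | $\frac{n}{\varepsilon(1-\rho)^2}$ | $\frac{n}{\varepsilon(1-\rho)^2}+\Big(\frac{n^{1-\beta}}{\varepsilon^2(1-\rho)^2}\Big)^{1/(1+\beta)}$ |
| Lipschitz Hessians | $\frac{n}{\varepsilon(1-\rho)^2}$ | $\frac{n}{\varepsilon(1-\rho)^2}$ |

The upper bounds hold on every network and in every dimension. Those on $K_C$ need a regularity condition on the noise, which cannot simply be dropped (Remark 1). The lower bounds hold on large rings and tori, and on some network for every $n\ge2$ and every $\rho$ close to $1$.

Third, the middle term can be negative. On a quadratic problem with one squared hinge term, DSGD is strictly more accurate than SGD at every time beyond order $n/(1-\rho)^2$.

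### C. Notation

Bold letters denote matrices, and $\mathbf x\in\mathbb R^{n\times p}$ has rows $x_i^\top$. A bar denotes the average over agents. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. For a random vector $a$ and a random matrix $\mathbf X$ with $n$ rows, set
$$|a|_q:=(\mathbb E\|a\|^q)^{1/q},\qquad |\mathbf X|_q:=n^{-1/2}(\mathbb E\|\mathbf X\|^q)^{1/q}.$$

The positive constants $c,C$, and those implicit in $\mathcal O$ and $\Theta$, depend only on the parameters $\mu,L,\theta,K,\sigma,M,\zeta,R,\Lambda$. They never depend on $n$, $p$, $k$, $\varepsilon$, $\omega$ or the network. We write $X=\mathcal O_q(b)$ if $|X|_q\le Cb$. Let $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$.

**Assumption 2.** The mixing matrix $\mathbf W=[w_{ij}]$ is nonnegative and doubly stochastic, and $\rho:=\|\mathbf W-\mathbf J\|_{\rm op}<1$.

We use the abbreviations
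$$\gamma:=\frac1{1-\rho},\qquad \hat{\mathbf W}:=\mathbf W-\mathbf J,\qquad \mathbf Z:=\sum_{j\ge1}\hat{\mathbf W}^j,$$
$$\tau_k:=\frac1{\sqrt{nk}}+\frac\gamma k,\qquad \delta_k:=\frac1{\sqrt\gamma}+\frac\gamma k .$$
Then $\|\mathbf Z\|_{\rm op}\le\gamma$. Considering $k\ge\gamma$ and $k<\gamma$ separately gives $k^{-1/2}\le\delta_k$, and hence $\tau_k\le2\delta_k$.

Section II states the algorithms and the remaining assumptions. Section III estimates the iterates. Section IV proves the main results, Section V discusses examples, and Section VI concludes.

## II. Distributed Stochastic Gradient Descent

Fix $\theta>2$ and an integer $K\ge2\theta\kappa$; this includes the choice made in [1]. We start the counter at $K$, so our $k$ is the shifted counter $\tilde k$ of [1]. Throughout, $k\ge K$. With $\alpha_k=\theta/(\mu k)$, the two methods are
$$\mathbf x(k+1)=\mathbf W\big(\mathbf x(k)-\alpha_k\mathbf g(k)\big),\tag{3}$$
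$$z(k+1)=z(k)-\frac{\alpha_k}n\sum_{i=1}^n g_i(z(k),\xi_i(k)),\qquad z(K)=\bar x(K).\tag{4}$$
Here $\mathbf g(k)$ has rows $g_i(x_i(k),\xi_i(k))^\top$. Using the same samples in both methods changes neither error. Note that (4) is the case $\mathbf W=\mathbf J$, $\gamma=1$ of (3), started from consensus.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $L>\mu$. The initial points are deterministic. For some $\zeta,R>0$,
$$\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le\zeta^2,\qquad\frac1n\sum_i\|x_i(K)-x_*\|^2\le R^2 .$$

After translating the variable and dividing the costs and the noise by $\mu$, we may take **$x_*=0$, $\mu=1$ and $L=\kappa$**. This leaves $T$ and $A_\pm$ unchanged, and gives $\kappa\alpha_k\le1/2$. Set
$$N_k:=\theta^2\zeta^2\gamma^2/k^2,\qquad\text{so that}\qquad N_k/E_*(k)=\varepsilon T/k.\tag{5}$$

The comparison with $E_C$ uses two more assumptions.

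**Assumption 4.** For all $i,x,x'$, we have $|e_i(0,\xi_i)|_4\le\Lambda$ and $|e_i(x,\xi_i)-e_i(x',\xi_i)|_4\le\Lambda\|x-x'\|$. Moreover, $\frac1n\sum_i|e_i(0,\xi_i)|_2^2\ge1/\Lambda$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. We put $\omega(0)=0$. A modulus is subadditive and satisfies
$$\min\{t,1\}\le\omega(t)\le\omega(s)(1+t/s)\qquad(s>0,\ t\ge0).\tag{6}$$
The main examples are $\omega_\beta(t)=\min\{t,1\}^\beta$ for $0\le\beta\le1$.

**Assumption 5.** There are symmetric matrices $H_i$ with $I\preceq H_i\preceq\kappa I$ such that, for all $x,x'$,
$$\|\nabla f_i(x)-\nabla f_i(x')-H_i(x-x')\|\le\Lambda\,\omega(\|x\|+\|x'\|)\,\|x-x'\| .$$

We fix $\Lambda\ge\kappa$, large enough in terms of $\kappa,\sigma,M,\zeta$ for the problems of Section IV-B to satisfy Assumption 4. For $\omega=\omega_0$, Assumption 5 then holds automatically with $H_i=I$. Costs with $\beta$-Hölder Hessians satisfy it with $\omega=\omega_\beta$, $H_i=\nabla^2f_i(0)$ and a suitable $\Lambda$.

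Let $\mathcal P$ be the class of problems, in any dimension, that satisfy Assumptions 1 and 3. Let $\mathcal P_\omega$ be the subclass that also satisfies Assumptions 4 and 5.

### A. Preliminary Results

**Lemma 1.** (a) Let $0<a\le K$ and $u_K\ge0$. Suppose that
$$u_{k+1}\le\Big(1-\frac ak\Big)u_k+\frac1k\sum_jb_j(k),$$
where $b_j\ge0$ and $k^{s_j}b_j(k)$ is nondecreasing for some $s_j\in[0,a)$. Then
$$u_k\le u_K\Big(\frac Kk\Big)^a+\sum_j\frac{b_j(k)}{a-s_j}.$$

(b) Let $k\ge2K$ and $b\ge0$. If $u_t\ge0$ and $u_{t+1}\ge(1-\kappa\alpha_t)^2u_t+b/k$ for $k/2\le t<k$, then $u_k\ge cb$.

*Proof.* Since $(1+1/k)^{-s}\ge1-s/k$, we have $b_j(k+1)\ge(1-s_j/k)b_j(k)$ and $(k+1)^{-a}\ge(1-a/k)k^{-a}$. Part (a) follows by induction.

In (b) there are at least $k/3$ steps. The product of all their contraction factors is at least $\exp(-4\kappa\sum_t\alpha_t)\ge\exp(-4\kappa\theta)$. ∎

The sequences $k\tau_k$, $k\delta_k$ and $k\,\omega(\tau_k)$ are nondecreasing. This verifies the monotonicity hypothesis in every application of (a) below.

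**Lemma 2.** If $\mathbb E[Y\mid X]=0$ and $q\in\{2,4\}$, then $|X+Y|_q^2\le|X|_q^2+4|Y|_q^2$.

*Proof.* The case $q=2$ is orthogonality. For $q=4$, expand the fourth power, drop the term linear in $Y$, and use $4\|X\|\|Y\|^3\le2\|X\|^2\|Y\|^2+2\|Y\|^4$. This gives
$$\mathbb E\|X+Y\|^4\le\mathbb E\big[\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4\big].$$
The Cauchy–Schwarz inequality finishes the proof. ∎

We also use the standard fact that $x\mapsto x-\alpha_k\nabla f_i(x)$ is $(1-\alpha_k)$-Lipschitz, and likewise for $f$.

## III. Analysis

Let $\mathbf y(k)=(\mathbf I-\mathbf J)\mathbf x(k)$ be the consensus error. Write
$$\mathbf g(k)=\mathbf B+\mathbf D(k)+\mathbf e(k),$$
where the three matrices have rows $\nabla f_i(0)$, $\nabla f_i(x_i(k))-\nabla f_i(0)$ and $e_i(x_i(k),\xi_i(k))$. Then $\mathbf J\mathbf B=0$, $\|\mathbf D\|\le\kappa\|\mathbf x\|$, and
$$\mathbf y(k+1)=\hat{\mathbf W}\big(\mathbf y(k)-\alpha_k\mathbf g(k)\big).\tag{7}$$
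In one-step recursions we often omit the argument $k$. In Lemmas 3 and 4 the problem belongs to $\mathcal P$ and $q=2$. Under Assumption 4 they also hold with $q=4$.

### A. Uniform Bound and Sublinear Rate

For $q=2$, the next estimates are essentially those of [1]. We prove them because fourth moments are also needed.

**Lemma 3.** We have $|\mathbf x(k)|_q\le C\min\{1,\tau_k\}$, $|\mathbf y(k)|_q\le C\gamma/k$, and $|z(k)|_q\le C\min\{\tau_k,k^{-1/2}\}$.

*Proof.* Condition on the past. Applying Minkowski's inequality to $\sum_i\|e_i\|^2$ and Lemma 2 to $\sum_ie_i$ gives
$$|\mathbf e(k)|_q+\sqrt n\,|\bar e(k)|_q\le C(1+|\mathbf x(k)|_q).\tag{8}$$
Next, $|\mathbf x-\alpha_k\mathbf D-\alpha_k\mathbf B|_q\le(1-\alpha_k)|\mathbf x|_q+\alpha_k\zeta$. By Lemma 2 and convexity of the square,
$$|\mathbf x(k+1)|_q^2\le(1-\alpha_k)|\mathbf x|_q^2+\alpha_k\zeta^2+C\alpha_k^2(1+|\mathbf x|_q^2).$$
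Thus $1+\max\{|\mathbf x(k)|_q^2,\zeta^2\}$ grows by a factor of at most $1+C\alpha_k^2$ per step, and is bounded.

For $k<2K$ the remaining claims follow by enlarging $C$. For $k\ge2K$, unroll (7) from $k'=\lceil k/2\rceil$:
$$\mathbf y(k)=\hat{\mathbf W}^{k-k'}\mathbf y(k')-\sum_{t=k'}^{k-1}\alpha_t\hat{\mathbf W}^{k-t}(\mathbf B+\mathbf D(t))+\mathbf m(k),\tag{9}$$
where $\mathbf m(k)=-\sum_{t=k'}^{k-1}\alpha_t\hat{\mathbf W}^{k-t}\mathbf e(t)$. Lemma 2 and (8) give $|\mathbf m(k)|_q\le C\sqrt\gamma/k$. Also,
$$\rho^{k-k'}\le\exp(-k/(3\gamma))\le C\min\{\gamma/k,\gamma^2/k^2\}.\tag{10}$$
Hence $|\mathbf y(k)|_q\le C\gamma/k$.

The average of the gradients $\nabla f_i(x_i)$ differs from $\nabla f(\bar x)$ by at most $\kappa\|\mathbf y\|/\sqrt n$. Therefore
$$|\bar x(k+1)|_q^2\le(1-\alpha_k)|\bar x|_q^2+\alpha_k\kappa^2|\mathbf y|_q^2+C\alpha_k^2/n .$$
Lemma 1(a) with $a=\theta$ gives $|\bar x(k)|_q\le C\tau_k$, and so $|\mathbf x(k)|_q\le C\tau_k$. The bound on $z$ follows from the case $\mathbf W=\mathbf J$. ∎

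### B. Leading Terms

**Lemma 4.** We have
$$\mathbf y(k)=-\alpha_k\mathbf Z\mathbf B+\mathcal O_q(\gamma\delta_k/k).$$
On coordinates in which the noise vanishes identically, the remainder is $\mathcal O_q(\gamma\tau_k/k)$.

*Proof.* For $k<2K$ the remainder is $\mathcal O_q(\gamma)$, which suffices. Otherwise we use (9). Since $0\le\alpha_t-\alpha_k\le2\theta(k-t)/k^2$,
$$\Big\|\sum_{t=k'}^{k-1}\alpha_t\hat{\mathbf W}^{k-t}-\alpha_k\mathbf Z\Big\|_{\rm op}\le\frac{2\theta}{k^2}\sum_{j\ge1}j\rho^j+\alpha_k\gamma\rho^{k-k'}\le\frac{C\gamma^2}{k^2}.$$
The first term of (9) is $\mathcal O_q(\gamma^2/k^2)$ by (10). The terms containing $\mathbf D(t)$ sum to $\mathcal O_q(\gamma\tau_k/k)$ by Lemma 3. Finally, $\mathbf m(k)=\mathcal O_q(\sqrt\gamma/k)$, and $\mathbf m(k)$ vanishes on noiseless coordinates. ∎

We now consider $d(k):=\bar x(k)-z(k)$. Under Assumption 5, let $\mathcal H\mathbf X:=\frac1n\sum_iH_iX_i$, where $X_i^\top$ is row $i$ of $\mathbf X$. Then $\|\mathcal H\mathbf X\|\le\kappa\|\mathbf X\|/\sqrt n$. Define
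$$d_*:=\theta^2(\theta\bar H-I)^{-1}\mathcal H\mathbf Z\mathbf B,\tag{11}$$
which satisfies $\|d_*\|\le C\gamma$.

**Lemma 5.** For a problem in $\mathcal P_\omega$,
$$|\mathbf x(k)-\mathbf 1z(k)^\top|_4\le C\gamma/k,\qquad\|\mathbb Ez(k)\|\le C\tau_k\,\omega(\tau_k).\tag{12}$$
For $k\ge\gamma$,
$$\Big|d(k)-\frac{d_*}k\Big|_2\le\frac{C\gamma}k\big(\omega(\tau_k)+k^{-1/2}\big).\tag{13}$$

*Proof.* Let $\nu=\frac1n\sum_i[e_i(x_i,\xi_i)-e_i(z,\xi_i)]$. It has conditional mean zero, and $|\nu|_4\le\Lambda|\mathbf x-\mathbf 1z^\top|_4\le C\tau_k$. Subtracting (4) from the average of (3) and applying Lemma 2 gives
$$|d(k+1)|_4^2\le(1-\alpha_k)|d|_4^2+\alpha_k\kappa^2|\mathbf y|_4^2+C\alpha_k^2\tau_k^2\le(1-\alpha_k)|d|_4^2+C\gamma^2/k^3 .$$
As $d(K)=0$, Lemma 1(a) yields $|d|_4\le C\gamma/k$. Since $\mathbf x-\mathbf 1z^\top=\mathbf y+\mathbf 1d^\top$, this proves the first bound in (12). It also improves the bound on $\nu$ to $|\nu|_4\le C\gamma/k$.

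By Assumption 5 and (6) with $s=\tau_k$, we have $\mathbb E\|\nabla f(z)-\bar Hz\|\le C\tau_k\omega(\tau_k)$. Hence
$$\|\mathbb Ez(k+1)\|\le(1-\alpha_k)\|\mathbb Ez\|+C\alpha_k\tau_k\omega(\tau_k).$$
Lemma 1(a) and $k^{-2}\le\tau_k\omega(\tau_k)$ give the second bound in (12).

For (13), write
$$d(k+1)=(I-\alpha_k\bar H)d-\alpha_k(\mathcal H\mathbf y+r+\nu),$$
where $r=\frac1n\sum_i[\nabla f_i(x_i)-\nabla f_i(z)-H_i(x_i-z)]$. Assumption 5, (6) and Cauchy–Schwarz give
$$|r|_2\le\Lambda\,\omega(\tau_k)\Big(1+\frac{|\mathbf x|_4+|z|_4}{\tau_k}\Big)|\mathbf x-\mathbf 1z^\top|_4\le\frac{C\gamma}k\,\omega(\tau_k).$$

We remove the term $\mathcal H\mathbf y$ with a corrector, as in the Poisson-equation method of stochastic approximation (see [2]). Let $\chi(k)=\mathcal H(\mathbf I+\mathbf Z)\mathbf y(k)$. Then $\chi(k)=\mathcal O_2(\gamma^2/k)$, and (7) gives
$$\chi(k+1)=\chi(k)-\mathcal H\mathbf y(k)-\alpha_k\mathcal H\mathbf Z\mathbf g(k).$$
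By (11),
$$\frac{d_*}{k+1}=(I-\alpha_k\bar H)\frac{d_*}k+\alpha_k^2\mathcal H\mathbf Z\mathbf B+\mathcal O(\gamma/k^3).$$
It follows that $\tilde d(k):=d(k)-\alpha_k\chi(k)-d_*/k$ satisfies
$$\tilde d(k+1)=(I-\alpha_k\bar H)\tilde d(k)+\big[\alpha_k^2\mathcal H\mathbf Z\mathbf e-\alpha_k\nu\big]+\pi_k,$$
where
$$\pi_k=-\alpha_kr+\alpha_k^2\mathcal H\mathbf Z\mathbf D-\alpha_k^2\bar H\chi(k)+(\alpha_k-\alpha_{k+1})\chi(k+1)+\mathcal O(\gamma/k^3).$$
The bracket is a martingale difference of size $\mathcal O_2(\gamma/k^2)$, and $|\pi_k|_2\le C\gamma k^{-2}(\omega(\tau_k)+\tau_k)$.

By linearity, $\tilde d=d_1+d_2$. Here $d_1$ starts at zero and is driven by the bracket, while $d_2$ starts at $\tilde d(K)=\mathcal O(\gamma)$ and is driven by $\pi_k$. Since $(1-\alpha_k)^2\le1-\frac32\alpha_k$,
$$|d_1(k+1)|_2^2\le\big(1-\tfrac32\alpha_k\big)|d_1|_2^2+\frac{C\gamma^2}{k^4},\qquad|d_2(k+1)|_2\le(1-\alpha_k)|d_2|_2+|\pi_k|_2 .$$
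Apply Lemma 1(a) with $(a,s)=(3\theta/2,3)$ and $(a,s)=(\theta,2)$, respectively. We obtain $|d_1|_2\le C\gamma k^{-3/2}$ and $|d_2|_2\le C\gamma k^{-1}(\omega(\tau_k)+\tau_k)$. Finally, $\alpha_k\chi(k)=\mathcal O_2(\gamma\tau_k/k)$, and $\tau_k\le2\omega(\tau_k)$ for $k\ge\gamma$. This proves (13). ∎

## IV. Main Results

The middle term of (2) arises in [1] when the coupling between $\bar x$ and $\mathbf y$ is bounded by Cauchy–Schwarz. Convexity controls this coupling more efficiently, as in [5]. We apply it only to the curvature in excess of $\mu$, so that nothing is lost in the leading constant.

**Theorem 1.** For every problem in $\mathcal P$ and every $k\ge K$,
$$E_D(k)\le E_*(k)+(A_++C\delta_k)N_k .$$
In particular, $E_C(k)\le E_*(k)+C/k^2$.

*Proof.* Let $U(k)=|\bar x(k)|_2^2$ and $\mathbf h=\mathbf D-\mathbf x$. Averaging (3) gives
$$U(k+1)=(1-2\alpha_k)U(k)-2\alpha_k\mathbb E\langle\bar x,\bar h\rangle+\alpha_k^2|\bar D|_2^2+\alpha_k^2|\bar e|_2^2.\tag{14}$$
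The function $f_i(x)-\frac12\|x\|^2$ is convex with a $(\kappa-1)$-Lipschitz gradient. By cocoercivity, $\|h_i\|^2\le(\kappa-1)\langle h_i,x_i\rangle$. Since $\bar x=x_i-y_i$,
$$-\mathbb E\langle\bar x,\bar h\rangle\le|\mathbf h|_2|\mathbf y|_2-\frac{|\mathbf h|_2^2}{\kappa-1}.$$
Because $\mathbf J\mathbf B=0$, we have $\langle\mathbf B,\mathbf D\rangle=\langle\mathbf B,\mathbf y+\mathbf h\rangle$. Assumption 1 then gives
$$n|\bar e|_2^2\le\sigma^2+M|\mathbf B+\mathbf D|_2^2\le\sigma_*^2+2M\zeta(|\mathbf y|_2+|\mathbf h|_2)+C\tau_k^2 .$$
After substituting these bounds in (14), the terms containing $\mathbf h$ total at most
$$2\alpha_k\Big[|\mathbf h|_2\big(|\mathbf y|_2+\alpha_kM\zeta\big)-\frac{|\mathbf h|_2^2}{\kappa-1}\Big]\le\frac{\alpha_k(\kappa-1)}2\big(|\mathbf y|_2+\alpha_kM\zeta\big)^2 .$$

Lemmas 3 and 4 give
$$|\mathbf y|_2^2\le|\alpha_k\mathbf Z\mathbf B|_2^2+\frac{C\gamma}k\,|\mathbf y+\alpha_k\mathbf Z\mathbf B|_2\le(1+C\delta_k)N_k .$$
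Also $|\bar D|_2\le C\tau_k$, and both $\alpha_k^2\gamma/k$ and $\alpha_k^2\tau_k^2$ are at most $C\delta_kN_k/k$. Hence
$$U(k+1)\le\Big(1-\frac{2\theta}k\Big)U(k)+\frac1k\Big[\frac{\theta^2\sigma_*^2}{nk}+\frac{\theta(\kappa-1)}2N_k+C\delta_kN_k\Big].$$
Lemma 1(a), with $a=2\theta$ and exponents $1,2,3$, yields
$$U(k)\le E_*(k)+\frac{\theta(\kappa-1)}{4(\theta-1)}N_k+C\delta_kN_k .$$
The fraction equals $(\kappa_\theta-1)/4$, and $E_D=U+|\mathbf y|_2^2$. This proves the first claim. The second is the case $\mathbf W=\mathbf J$. ∎

### A. Comparison with Centralized Implementation

**Theorem 2.** For a problem in $\mathcal P_\omega$, let $\mathbf Q:=\mathbf 1d_*^\top-\theta\mathbf Z\mathbf B$. For $k\ge\gamma$,
$$\Big|E_D(k)-E_C(k)-\frac{\|\mathbf Q\|^2}{nk^2}\Big|\le C\big(G_k+\omega(\delta_k)N_k\big),\qquad\frac{\|\mathbf Q\|^2}{nk^2}\le A_-N_k .$$
In particular, $|E_D(k)-E_C(k)|\le C(G_k+N_k)$.

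*Proof.* Expanding the square gives
$$E_D-E_C=2\,\mathbb E\langle z,d\rangle+|\mathbf x-\mathbf 1z^\top|_2^2.\tag{15}$$
By Lemmas 3 and 5,
$$|\mathbb E\langle z,d\rangle|\le\|\mathbb Ez\|\frac{\|d_*\|}k+|z|_2\Big|d-\frac{d_*}k\Big|_2\le\frac{C\gamma}k\Big(\tau_k\omega(\tau_k)+\frac1k\Big).$$
Doubling $t$ multiplies $t\omega(t)$ by at most four, and $\tau_k\le2\max\{(nk)^{-1/2},\gamma/k\}$. Since also $1/\gamma\le\omega(\delta_k)$, the right side is at most $C(G_k+\omega(\delta_k)N_k)$.

For $k\ge\gamma$, each of $\delta_k$, $k^{-1/2}$ and $\omega(\tau_k)$ is at most $2\omega(\delta_k)$. Lemmas 4 and 5 therefore give
$$\mathbf x-\mathbf 1z^\top=\mathbf Q/k+\mathcal O_2(\gamma\,\omega(\delta_k)/k).$$
Together with $|\mathbf Q|_2\le C\gamma$ and (15), this proves the first inequality.

For the second, let $\mathcal A$ act on row $i$ by $\theta H_i-I$. Its spectrum lies in $[a,b]=[\theta-1,\theta\kappa-1]$. By (11) and $\mathbf J\mathbf Z=0$, the rows of $\mathcal A\mathbf Q$ sum to zero. Thus
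$$\langle\mathcal A\mathbf Q,\mathbf Q\rangle=-\theta\langle\mathcal A\mathbf Q,\mathbf Z\mathbf B\rangle\le\theta\gamma\zeta\sqrt n\,\|\mathcal A\mathbf Q\| .$$
On the other hand, $(\mathcal A-a)(b-\mathcal A)\succeq0$ gives the Kantorovich inequality
$$(a+b)\langle\mathcal A\mathbf Q,\mathbf Q\rangle\ge\|\mathcal A\mathbf Q\|^2+ab\|\mathbf Q\|^2\ge2\sqrt{ab}\,\|\mathcal A\mathbf Q\|\|\mathbf Q\| .$$
The claim follows because $(a+b)^2/(4ab)=A_-$. ∎

**Corollary 1 (Transient Times).** Let $0<\varepsilon\le1$ and $T_\beta:=(n^{1-\beta}\gamma^2/\varepsilon^2)^{1/(1+\beta)}$.

(a) On $\mathcal P$, $K_*(\varepsilon)\le(A_++C\sqrt{1-\rho})\,T$.

(b) Fix $\varepsilon$ and a modulus with $\omega(0+)=0$. Then $K_*(\varepsilon)\le(A_-+o(1))T$ as $\rho\to1$, uniformly over $n$ and $\mathcal P_\omega$.

(c) On $\mathcal P_{\omega_\beta}$, $K_C(\varepsilon)\le C(T+T_\beta)$.

*Proof.* For $k\ge T/2$ we have $k\ge c\gamma^2$, so $\delta_k\le C\gamma^{-1/2}$. Part (a) follows from Theorem 1 and (5).

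By (a), only the range $T/2\le k\le CT$ matters in (b). There $\omega(\delta_k)\to0$ and
$$G_k/N_k\le C\varepsilon^{-1/2}\omega(C/\gamma)\to0 .$$
Theorems 1 and 2 give $E_D\le E_*+(A_-+o(1))N_k$, and (5) proves (b).

For (c), Assumption 4 implies
$$E_C(t+1)\ge(1-\kappa\alpha_t)^2E_C(t)+\frac{\alpha_t^2}n\Big(\frac1{2\Lambda}-\Lambda^2E_C(t)\Big).$$
As $E_C(t)\le C/t$, Lemma 1(b) shows that
$$E_C(k)\ge\frac c{nk}\qquad\text{for }k\ge C.\tag{16}$$
For $\omega=\omega_\beta$ we have
$$nk\,G_k=\varepsilon\,(T_\beta/k)^{(1+\beta)/2},\qquad nk\,N_k=\Theta(\varepsilon T/k).\tag{17}$$
Part (c) now follows from Theorem 2. ∎

### B. Sharpness

As in [1], the hard problems align the local gradients with a slowly mixing eigenvector. The example in [1] has identical Hessians, so its network average coincides with SGD. Ours have different Hessians, which pass the consensus error on to the average.

**Assumption 6.** There are unit vectors $\phi_1,\dots,\phi_n\in\mathbb R^m$ with $\sum_i\phi_i=0$ and $\sum_jw_{ij}\phi_j=\rho\,\phi_i$ for every $i$.

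The vectors $\phi_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ work for the ring with weights $1/3$ and $n\ge4$. They also work for $\mathbf W=\rho\mathbf I+(1-\rho)\mathbf J$, with any $n\ge2$ and $\rho\in(0,1)$.

More generally, suppose that $\mathbf W$ is symmetric, is invariant under a transitive group of permutations, and has eigenvalue $\rho$. The projection onto that eigenspace then has constant diagonal. The rows of a matrix whose columns form an orthonormal basis of the eigenspace therefore have equal length, and can be rescaled to give the $\phi_i$.

Below, $\rho_0<1$ is a constant with the same dependencies as $C$. Both problems start at $\mathbf x(K)=0$, and the $\xi_i(k)$ are standard normal.

**Theorem 3.** Let Assumption 6 hold with $\rho\ge\rho_0$. There is a quadratic problem, belonging to every $\mathcal P_\omega$, on which both $K_*(\varepsilon)$ and $K_C(\varepsilon)$ equal $(A_-+\mathcal O(\sqrt{1-\rho}))\,T$ for all $\varepsilon\in(0,1]$.

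*Proof.* Write $x=(u_0,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Put $\lambda=(\kappa-1)/(\kappa_\theta+1)$ and
$$f_i(x)=\tfrac12\|x\|^2+\tfrac\lambda2\big(u+\sqrt{\kappa_\theta}\,\langle\phi_i,v\rangle\big)^2+\zeta\langle\phi_i,v\rangle .$$
The noise is $\xi_i(\sigma^2+M\|\nabla f_i(x)\|^2)^{1/2}$ in the coordinate $u_0$, and zero elsewhere. The Hessians $H_i$ have eigenvalues $1$ and $\kappa$, and $x_*=0$. Thus the problem belongs to every $\mathcal P_\omega$.

Under SGD, the coordinates $u$ and $v$ remain zero, so each agent's noise variance is at least $\sigma_*^2$. Hence
$$E_C(k+1)\ge(1-2\alpha_k)E_C(k)+\alpha_k^2\sigma_*^2/n .$$
The sequence $E_*$ satisfies this recursion with equality up to $\mathcal O(k^{-3})$. Applying Lemma 1(a) to $E_*-E_C$, and using Theorem 1 for the other direction, gives $E_C=E_*+\mathcal O(k^{-2})$.

Assumption 6 gives $\mathbf Z\mathbf B=\rho\gamma\mathbf B$. Let $\iota=(0,1,0)$. Then $\mathcal H\mathbf B=\zeta\lambda\sqrt{\kappa_\theta}\,\iota$ and $\bar H\iota=(1+\lambda)\iota$. Since $\theta\lambda=(\theta-1)(\kappa_\theta-1)/(\kappa_\theta+1)$, formula (11) gives
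$$d_*=\theta\rho\gamma\zeta\,\frac{\kappa_\theta-1}{2\sqrt{\kappa_\theta}}\,\iota,\qquad\frac{\|\mathbf Q\|^2}{nk^2}=\rho^2\Big(1+\frac{(\kappa_\theta-1)^2}{4\kappa_\theta}\Big)N_k=\rho^2A_-N_k .$$

Apply Theorem 2 with $\omega=\omega_1$, for which $G_k=\gamma/(nk^2)$. For $k\ge T/2$, both $E_D-E_C$ and $E_D-E_*$ equal $(A_-+\mathcal O(\gamma^{-1/2}))N_k$, and $E_C/E_*=1+\mathcal O(\gamma^{-2})$. The claim follows from (5). ∎

The next theorem shows that the term $G_k$ is attained, with either sign, by a single problem at all large times. We use Harris's inequality [13], [14]: if $X$ and $Y$ are square-integrable, coordinatewise nondecreasing functions of independent real random variables, then $\mathbb E[XY]\ge\mathbb EX\,\mathbb EY$.

**Theorem 4.** Let Assumption 6 hold with $\rho\ge\rho_0$. For every modulus $\omega$ and each sign $s\in\{+1,-1\}$, there is a problem in $\mathcal P_\omega$ with additive Gaussian noise such that
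$$s\,\big(E_D(k)-E_C(k)\big)\ge cG_k-CN_k\qquad\text{for all }k\ge n\gamma^2 .$$

*Proof.* Let $\Phi(u)=\int_0^{\max\{u,0\}}\omega(t)\,dt$. This function is nonnegative, nondecreasing, convex and $1$-Lipschitz. Put $a=(\kappa+1)/2$ and $\lambda=(\kappa-1)/4$. For $x=(u,v)\in\mathbb R\times\mathbb R^m$, define
$$f_i(x)=\tfrac a2\|x\|^2+\lambda u\langle\phi_i,v\rangle+s\zeta\langle\phi_i,v\rangle-\lambda\int_0^u\Phi(t)\,dt.\tag{18}$$
The noise is $\sigma\xi_i$ in the coordinate $u$, and zero elsewhere. The curvature lies between $a-2\lambda=1$ and $a+2\lambda=\kappa$, and $x_*=0$. Assumption 5 holds with $H_i$ equal to the Hessian of the quadratic part.

*Step 1: reduction to a scalar recursion.* Let $\eta_k=-\frac\sigma n\sum_i\xi_i(k)$ and
$$\Psi_k(u):=(1-a\alpha_k)u+\lambda\alpha_k\Phi(u).$$
The map $\Psi_k$ is convex, with slopes in $[1-\kappa\alpha_k,1-\alpha_k]$. Under SGD the coordinate $v$ remains zero. We therefore identify $z$ with its $u$-coordinate, which satisfies
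$$z(k+1)=\Psi_k(z(k))+\alpha_k\eta_k .$$
The average of DSGD satisfies
$$\bar u(k+1)=\Psi_k(\bar u)+\alpha_k\eta_k-\frac{\lambda\alpha_k}n\sum_i\langle\phi_i,v_i-\bar v\rangle+\lambda\alpha_k\Big[\frac1n\sum_i\Phi(u_i)-\Phi(\bar u)\Big].\tag{19}$$
The coordinates of $v$ are noiseless and $\mathbf Z\mathbf B=\rho\gamma\mathbf B$. By Lemma 4,
$$\frac1n\sum_i\langle\phi_i,v_i-\bar v\rangle=-s\,\alpha_k\rho\gamma\zeta+\mathcal O_2(\gamma\tau_k/k).$$

Let $\mathbf y^u$ be the $u$-column of $\mathbf y$. The $u$-column of $\mathbf B$ is zero, so Lemmas 3 and 4 give $|\mathbf y^u|_4\le C(\gamma/k)\min\{1,\delta_k\}$. Expand $\Phi(u_i)$ around $\bar u$. The linear terms sum to zero, and subadditivity of $\omega$ shows that the bracket in (19) lies between $0$ and $\frac1n\sum_i|u_i-\bar u|\,\omega(|u_i-\bar u|)$. By (6), its $|\cdot|_2$ norm is at most
$$\omega(\tau_k)\,|\mathbf y^u|_4\Big(1+\frac{|\mathbf y^u|_4}{\tau_k}\Big)\le\frac{C\gamma}k\Big(\frac{\omega(\tau_k)}{\sqrt\gamma}+\tau_k\Big).$$

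Define $\tilde u(K)=0$ and
$$\tilde u(k+1)=\Psi_k(\tilde u(k))+\alpha_k\eta_k+s\,\alpha_k^2\lambda\rho\gamma\zeta .$$
Since $\Psi_k$ is $(1-\alpha_k)$-Lipschitz, Lemma 1(a) gives
$$|\bar u(k)-\tilde u(k)|_2\le\frac{C\gamma}k\Big(\frac{\omega(\tau_k)}{\sqrt\gamma}+\tau_k\Big).\tag{20}$$

*Step 2: positive correlation.* Let $\Delta(k)=s(\tilde u(k)-z(k))$. Then $\Delta(K)=0$ and
$$\Delta(k+1)=s\big[\Psi_k(z+s\Delta)-\Psi_k(z)\big]+\alpha_k^2\lambda\rho\gamma\zeta .$$
By induction $\Delta\ge0$, and the first term on the right is at least $(1-\kappa\alpha_k)\Delta$. For $\rho\ge1/2$ and $k\ge2K$, Lemma 1(b) gives $\Delta(k)\ge c\gamma/k$ on every sample path.

For either sign, that first term is nondecreasing in $\Delta$ because $\Psi_k$ is increasing. It is nondecreasing in $z$ because $\Psi_k$ is convex. By induction, $z(k)$ and $\Delta(k)$ are both nondecreasing functions of $\eta_K,\dots,\eta_{k-1}$. Harris's inequality gives
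$$\mathbb E[z(k)\Delta(k)]\ge\mathbb Ez(k)\;\mathbb E\Delta(k).\tag{21}$$

*Step 3: the bias of SGD.* Let $z_0(K)=0$ and $z_0(t+1)=(1-a\alpha_t)z_0(t)+\alpha_t\eta_t$. Since $\Phi\ge0$, we have $z\ge z_0$, and so $\mathbb Ez\ge0$.

Fix $k\ge4K$ and put $\ell=(nk)^{-1/2}$. For $k/2\le t<k$, the variable $z_0(t)$ is a centered Gaussian, with variance at least $c\ell^2$ by Lemma 1(b). As $\Phi(\ell)\ge\ell\omega(\ell)/2$,
$$\mathbb E\Phi(z(t))\ge\mathbb P(z_0(t)\ge\ell)\,\Phi(\ell)\ge c\,\ell\omega(\ell).$$
Now $\mathbb Ez(t+1)=(1-a\alpha_t)\mathbb Ez(t)+\lambda\alpha_t\mathbb E\Phi(z(t))$. Lemma 1(b) gives $\mathbb Ez(k)\ge c\,\ell\omega(\ell)$. By (21),
$$\mathbb E[z(k)\Delta(k)]\ge c\,\frac\gamma k\,\ell\omega(\ell)=cG_k .$$

*Step 4: conclusion.* Let $k\ge n\gamma^2$, which exceeds $4K$ if $\rho_0$ is close to $1$. Then $\tau_k\le2\ell$ and $|z|_2\le C\ell$. By (15), (12) and (20),
$$s(E_D-E_C)\ge2\,\mathbb E[z\Delta]-2|z|_2\,|\bar u-\tilde u|_2-CN_k\ge\big(c-C\gamma^{-1/2}\big)G_k-CN_k .$$
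Taking $\rho_0$ close enough to $1$ completes the proof. ∎

**Corollary 2.** Let Assumption 6 hold with $\rho\ge\rho_0$.

(a) For all $\beta\in[0,1]$ and $\varepsilon\in(0,1]$, the supremum of $K_C(\varepsilon)$ over $\mathcal P_{\omega_\beta}$ is $\Theta(T+T_\beta)$.

(b) There is a problem in $\mathcal P_{\omega_0}$ such that, for all $k\ge Cn/(1-\rho)^2$,
$$E_D(k)\le\Big(1-\frac{c\sqrt n}{(1-\rho)\sqrt k}\Big)E_C(k).$$

*Proof.* For $k\ge n\gamma^2$, Lemma 3 and (16) give $E_C=\Theta(1/(nk))$. Theorem 4 with $s=+1$, together with (17), yields
$$\frac{E_D(k)}{E_C(k)}-1\ge\varepsilon\Big[c\Big(\frac{T_\beta}k\Big)^{(1+\beta)/2}-C\,\frac Tk\Big].$$
Choose a constant $c_1>0$ so that the first term in the bracket is at least $3$ whenever $k\le c_1T_\beta$. If $T_\beta\ge C_1T$ for a large enough constant $C_1$, then $k=\lfloor c_1T_\beta\rfloor$ satisfies $k\ge n\gamma^2$ and $CT/k\le1$. Hence $K_C(\varepsilon)>k$.

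If $T_\beta<C_1T$, Theorem 3 supplies the lower bound instead. The upper bound is Corollary 1(c). Part (b) is Theorem 4 with $s=-1$ and $\omega=\omega_0$. ∎

*Remark 1.* Under Assumptions 1–3 alone, $E_D/E_C$ need not tend to $1$, even if the noise variance is bounded below. In the problem of Theorem 3, divide the noise by $10$ at all points with $v=0$. SGD stays on this set. The coordinates $(u,v)$ of DSGD do not depend on the noise, and $k\,v_i(k)\to-\theta\rho\gamma\zeta\phi_i\neq0$ by Lemmas 4 and 5. Thus DSGD eventually sees the full noise, and $E_D/E_C\to100$.

*Remark 2.* The two errors can cross infinitely often. Take the direct sum of (18) with $(s,\omega)=(+1,\omega_{1/2})$ and (18) with $(s,\omega)=(-1,\tilde\omega)$. Let $\tilde\omega(t)$ be alternately constant and proportional to $t$, so that $\tilde\omega/\omega_{1/2}$ has lower limit $0$ and upper limit $\infty$ at the origin. The errors of the two summands add. By Theorems 2 and 4, each summand determines the sign of $E_D-E_C$ at infinitely many times.

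## V. Examples

### A. Ridge and Logistic Regression

The two problems simulated in [1] have Lipschitz Hessians. Their noise is Lipschitz in $x$ and has finite fourth moments. When the noise is nondegenerate at $x_*$, they therefore belong to $\mathcal P_{\omega_1}$. Since $T_1=\gamma/\varepsilon\le CT$, both transient times are $\mathcal O(n/(\varepsilon(1-\rho)^2))$. The middle term of (2) does not occur on either problem.

### B. A Penalized Sign Constraint

For $\omega=\omega_0$, the last term of (18) equals $\frac\lambda2\min\{u,0\}^2-\frac\lambda2u^2$. Each cost is then a quadratic plus the usual penalty for the constraint $u\ge0$, and the optimum lies on the boundary of that constraint.

The two choices of $s$ give the same global objective and the same SGD iterates. By Theorems 2 and 4,
$$\frac{E_D(k)}{E_C(k)}=1+s\cdot\Theta\!\left(\frac{\sqrt n}{(1-\rho)\sqrt k}\right)\qquad\text{for }k\ge\frac{Cn}{(1-\rho)^2}.$$
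The penalty biases SGD toward $u>0$ by an amount of order $(nk)^{-1/2}$, and the network shifts the average iterate by an amount of order $\gamma/k$. The product of these two displacements is the middle term of (2). Its sign depends on whether the shift adds to the bias or opposes it.

## VI. Conclusions

The $k^{-3/2}$ term in the error of DSGD disappears in a comparison with the worst-case error of SGD, but is unavoidable in a comparison on the same problem. For costs with Lipschitz gradients, the two transient times therefore grow like $1/\varepsilon$ and $1/\varepsilon^2$. The modulus of continuity of the Hessians determines the intermediate rates.

Two questions remain open. For costs with discontinuous Hessians, we have located the worst-case constant of $K_*$ only within a factor $9/8$. We also do not know whether the corrected methods of [8], [9] avoid the $1/\varepsilon^2$ law on such costs.

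## References

[1] S. Pu, A. Olshevsky, and I. Ch. Paschalidis, "A sharp estimate on the transient time of distributed stochastic gradient descent," *IEEE Trans. Autom. Control*, 2022; arXiv:1906.02702.

[2] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms with decaying step size in multiagent networks," *IEEE Trans. Signal Process.*, 2017.

[3] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," *IEEE Trans. Inf. Theory*, 2016.

[4] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, "Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions," *J. Mach. Learn. Res.*, 2020.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

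[6] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

[7] Q. Li and H.-T. Wai, "Tighter analysis for decentralized stochastic gradient method: Impact of data homogeneity," arXiv:2409.04092, 2024.

[8] K. Huang and S. Pu, "Improving the transient times for distributed stochastic gradient methods," arXiv:2105.04851, 2021.

[9] K. Yuan, S. A. Alghunaim, and X. Huang, "Removing data heterogeneity influence enhances network topology dependence of decentralized SGD," arXiv:2105.08023, 2021.

[10] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[11] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[12] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," in *Proc. ACM SIGMETRICS*, 2024.

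[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[14] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, 1967.
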